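# Maximum entropy preprocessing with exact fairness for all intersectional groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis, Keswani and Vishnoi debias a dataset by computing the distribution with prescribed marginals that is closest in KL-divergence to a smoothed reweighting of the data. Their algorithm is polynomial in the dimension $d$. Its fairness guarantee covers one protected attribute and contains a loss term that is known only after solving. We show that the loss is real: a perfectly fair prior can yield statistical rate $O(1/d)$.

We give polynomial-time algorithms that meet any prescribed statistical rate and marginals exactly, with divergence within $\varepsilon$ of the least possible. They handle any number $k$ of protected attributes, either separately or across all $2^k$ intersectional groups.

We also find a threshold for statistical parity on intersections of $r$ attributes. The problem is easy for $r=1$, NP-hard to approximate for $2\le r\le k^{1/2-\delta}$, and easy again once $r$ exceeds $\sqrt k$ by a logarithmic factor.

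## 1 Introduction

One way to keep the biases of a dataset out of the models trained on it is to replace the dataset by samples from a fair distribution that resembles it. With $d$ binary attributes, such a distribution has $2^d$ entries. With $k$ protected attributes, there are also $2^k$ groups whose outcomes may need to be compared, and most of them never occur in the data.

Celis, Keswani and Vishnoi [CKV20] overcome the first of these two exponentials. Their prior $q$ mixes the uniform distribution, with weight $C$, and a reweighted dataset of statistical rate $\tau$. They compute the distribution $p^\star$ with mean $\theta$ that is closest to $q$.

For $\theta\in[\eta,1-\eta]^d$, they reach accuracy $\varepsilon$ in time polynomial in the input length, $1/\eta$ and $1/\varepsilon$ [CKV20, Theorem 4.4]. For a single protected attribute with a suitably balanced marginal, they show that $p^\star$ has statistical rate at least
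$$\tau-\frac{4\delta(1+\tau)}{C+4\delta},$$
where $\delta$ measures how far $p^\star$ has moved from $q$ [CKV20, Theorem 4.5]. They suggest that stronger guarantees may hold, and they leave open the treatment of several protected attributes independently. For intersections they propose pooling the attributes into one, which then has $2^k$ values. This leads to the question:

*Can the closest distribution that actually meets the fairness requirement be computed in polynomial time, for any number of protected attributes and all of their intersections?*

**Our contributions.** We answer this question affirmatively for the same family of priors. Let $L$ be the input length. Our main result, Theorem 4.3, strengthens the two theorems above in three ways.

- *No loss in fairness.* The output has statistical rate at least $\tau$ and mean exactly $\theta$, for every $\theta\in[0,1]^d$ and every weighting of the data. Its divergence is within $\varepsilon$ of the minimum under these requirements.
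- *Any number of attributes.* The rate can be enforced for each of the $k$ protected attributes in time $\mathrm{poly}(L,\log(1/\varepsilon))$. This resolves the open problem above.
- *All intersections.* The rate can be enforced between every two of the $2^k$ groups in time $\mathrm{poly}(L,1/\varepsilon)$, although these constraints are not convex. For statistical parity, the time is $\mathrm{poly}(L,\log(1/\varepsilon))$.

A sharper analysis of the original program could not give such a guarantee. With one of the parameter settings used in the experiments of [CKV20], its solution can have statistical rate $O(1/d)$ (Proposition 4.5).

Our second result, Theorem 4.6, concerns parity for groups defined by $r$ attributes. This requirement is weaker than parity for all intersections, but it is NP-hard to optimize approximately for $2\le r\le k^{1/2-\delta}$. It becomes tractable when $r$ is at least a constant times $\sqrt{k\log(L/\varepsilon)}$. For inputs of length polynomial in $k$, the threshold exponent is therefore exactly $1/2$.

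| Property | [CKV20] with [SV19] | [SHN23] | [LC23] | This paper |
|---|---|---|---|---|
| Prescribed statistical rate attained | no | yes | parity | yes |
| Near-optimal among fair distributions | no guarantee | no guarantee | on listed profiles | on the whole domain |
| All $2^k$ groups without listing them | no | no | no | yes |

*Table 1: Guarantees of the closest earlier methods and of this paper.*

**Related work.** Singh and Vishnoi [SV14] reduce max-entropy computation to counting. Straszak and Vishnoi [SV19] remove the interiority assumption for a large class of polytopes, with running time polynomial in $\log(1/\varepsilon)$. Interior-point methods for explicit supports appear in [BLNW20]. Thus our dependence on $\varepsilon$ and $\theta$ is already known for the program without fairness constraints. What is new is the constrained program that can be solved in this time.

The closest work on that program is by Loukas and Chung [LC23]. They compute an information projection onto exact parity, together with further marginal constraints, by iterative proportional fitting. They work with the observed profiles and assume that every protected group occurs in the data. Soen, Husain and Nock [SHN23] attain a prescribed statistical rate by boosting. Their initial distribution is specified group by group, and their accuracy bounds rest on a weak learning assumption. The program of Calmon et al. [CWV+17] has at least one variable for each point of the domain.

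Fairness over exponentially many groups was studied for classifiers by Kearns et al. [KNRW18]. Our intersectional requirement is essentially the differential fairness of Foulds et al. [FIKP20]. Hardness of fitting an exponential family to given moments appears in [SV14, BGS14]. To our knowledge, the threshold at $\sqrt k$ is new.

We borrow several ideas:

- Enumerating intervals to linearize a ratio constraint comes from [CHKV19].
- Splitting the complement of a list of strings into few subcubes is standard; see [AADK15].
- The connection between $r$-wise indistinguishability and approximate degree is from [BIVW16].
- Our reduction combines the Motzkin–Straus theorem [MS65] with Markov's polynomial inequality, used in the spirit of [NS94].

## 2 Preliminaries

### 2.1 Dataset & domain

The domain is $\Omega=\{0,1\}^d$. A point $\alpha=(x,y,z)$ consists of unprotected attributes $x$, a label $y\in\{0,1\}$, and protected attributes $z\in\{0,1\}^k$, where $k\ge1$. We write $X,Y,Z$ for the corresponding random variables. The dataset $\mathcal S\subseteq\Omega$ has $N$ distinct points with positive weights $w(\alpha)$ that sum to one.

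All inputs are rational, and $L$ is their total bit length. Logarithms are natural unless a base is shown. We write $H$ for entropy, $h$ for binary entropy, and $\mathrm{TV}$ for total variation distance. For nonnegative measures, $D(p\|q)=\sum_\alpha p(\alpha)\log(p(\alpha)/q(\alpha))$, with $0\log0=0$.

### 2.2 Fairness metrics

**Definition 2.1 (Statistical rate of order $r$).** Let $1\le r\le k$ and $\tau=(\tau_0,\tau_1)\in[0,1]^2$. A distribution $p$ is *$(r,\tau)$-fair* if
$$p(Y=y,Z_J=v)\,p(Z_J=v')\ \ge\ \tau_y\,p(Y=y,Z_J=v')\,p(Z_J=v)\tag{1}$$
for all $J\subseteq[k]$ of size $r$, all $v,v'\in\{0,1\}^J$, and both labels $y$.

For groups of positive probability, (1) says that $p(Y=y\mid Z_J=v)\ge\tau_y\,p(Y=y\mid Z_J=v')$. Order $1$ is the statistical rate of [CKV20], imposed on every protected attribute. Taking $\tau_y=0$ leaves label $y$ unconstrained.

The *rate* of an event $E$ of positive probability is $p(Y=1\mid E)$. The rate of a disjoint union is a weighted average of the rates of its parts. Hence fairness of order $r$ implies fairness of all lower orders, and order $k$ gives the ratio bound for any two events determined by $Z$.

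*Statistical parity* is the case $\tau=(1,1)$. If $\mathbb E_pY=\theta_Y$, then parity of order $r$ is equivalent to
$$\mathbb E_p[(Y-\theta_Y)\,g(Z)]=0\quad\text{for every polynomial $g$ of degree at most $r$}.\tag{2}$$

The *representation rate* of a protected attribute is the smaller of its two probabilities divided by the larger. It is determined by the mean of $p$.

### 2.3 The maximum entropy framework

Let $u$ be uniform on $\Omega$ and let $C\in(0,1]$. As in [CKV20], the prior is
$$q=C\,u+(1-C)\,w.$$
Their program minimizes $D(p\|q)$ over distributions with a given mean $\theta\in[0,1]^d$. We put $\Lambda=d+\log(1/C)$. Then $\Lambda\ge2$, $\Lambda=O(L)$, and $0\le\log(1/q(\alpha))\le\Lambda$ for all $\alpha$.

## 3 Our framework

We make fairness a constraint of the program:
$$\mathrm{OPT}_r=\min\{D(p\|q):\ p\text{ has mean }\theta\text{ and is }(r,\tau)\text{-fair}\}.\tag{Fair-MaxEnt}$$
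The feasible set is compact and contains the product distribution with mean $\theta$, so the minimum exists. The program of [CKV20] is the case $\tau=(0,0)$.

For $r=k$ there are exponentially many constraints as well as exponentially many variables, so the dual is no longer small. We compress the primal instead.

### 3.1 Decompositions of the prior

A *subcube* is a subset of $\Omega$ obtained by fixing some coordinates. Single points are subcubes. A *decomposition* of the prior is an expression $q=\sum_j\beta_ju_j$, where $\beta_j>0$ and $u_j$ is uniform on a subcube $F_j$. The subcubes may overlap.

Give each subcube a mass $\pi_j$ and a first moment $\mu_j\in\mathbb R^d$, and define the polytope
$$P_0=\Big\{(\pi,\mu):\ \pi_j\ge0,\ \ \mu_j\in\pi_j\,\mathrm{conv}(F_j),\ \ \sum_j\pi_j=1,\ \ \sum_j\mu_j=\theta\Big\}.$$
A point of $P_0$ describes the mixture $p_{\pi,\mu}=\sum_j\pi_j\nu_j$, where $\nu_j$ is the product distribution with mean $\mu_j/\pi_j$. Terms with $\pi_j=0$ are omitted. To sample from the mixture, choose a component and toss $d$ coins. Our objective is
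$$\Phi(\pi,\mu)=\sum_j\Big[\pi_j\log\frac{\pi_j|F_j|}{\beta_j}-\pi_j\sum_{i=1}^dh\Big(\frac{\mu_{ji}}{\pi_j}\Big)\Big].$$
It is convex, because $t\log t$ and the perspective of $-h$ are convex.

Call an event $E$ *compatible* if each $F_j$ is contained in $E$ or disjoint from it. For such $E$, let
$$\pi(E)=\sum_{j:F_j\subseteq E}\pi_j,\qquad\mu_i(E)=\sum_{j:F_j\subseteq E}\mu_{ji}.$$
We say that $(\pi,\mu)$ *matches* $p$ if $p(E)=\pi(E)$ and $p(E,\alpha_i=1)=\mu_i(E)$ for every compatible $E$ and every coordinate $i$.

### 3.2 Cells and windows

For order $k$, we partition $\{0,1\}^k$ into *cells*. Begin with the whole cube. While some part has more than one element and contains the protected attributes of a data point, split it on its first free coordinate.

Each split occurs at a prefix of an observed string, so there are at most $Nk+1$ cells. Every cell is a subcube, and every observed group is a cell by itself. The *cell decomposition* of $q$ consists of the subcubes $\{Z\in A\}$, with weights $C|A|2^{-k}$, and the points $\alpha\in\mathcal S$, with weights $(1-C)w(\alpha)$. Components of weight zero are dropped. Each event $\{Z\in A\}$ is compatible.

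A *window* is a pair $(a,b)$ with $0\le a\le\theta_Y\le b\le1$. It is *admissible* if
$$a\ge\tau_1b\qquad\text{and}\qquad1-b\ge\tau_0(1-a).$$
Let $P_{a,b}$ consist of the points of $P_0$ that satisfy
$$a\,\pi(Z\in A)\le\mu_Y(Z\in A)\le b\,\pi(Z\in A)\quad\text{for every cell }A.\tag{3}$$

**Algorithm 1 (Fairness for all intersections).**

1. Construct the cell decomposition.
2. If $\tau=(1,1)$, use the single window $(\theta_Y,\theta_Y)$. Otherwise choose an integer $1/\Delta=O(L^2/\varepsilon^2)$ with $\Delta\le\varepsilon^2/(288\Lambda^2)$. Use all admissible windows $(\theta_Y-i\Delta,\theta_Y+j\Delta)$ with integers $i,j\ge0$.
3. For each window, minimize $\Phi$ over $P_{a,b}$ to within $\varepsilon/4$, and estimate its value at the point found to within $\varepsilon/8$.
4. Return the mixture $p_{\pi,\mu}$ with the smallest estimate.

## 4 Theoretical results

### 4.1 The compressed program and its properties

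The first lemma says that compression loses nothing, provided the constraints involve only masses and first moments of compatible events.

**Lemma 4.1 (Lossless compression).** *For any decomposition of $q$:*

(a) *Every $(\pi,\mu)\in P_0$ matches $p_{\pi,\mu}$, and $D(p_{\pi,\mu}\|q)\le\Phi(\pi,\mu)$.*

(b) *Every distribution $p$ with mean $\theta$ is matched by some $(\pi,\mu)\in P_0$ with $\Phi(\pi,\mu)\le D(p\|q)$.*

The second lemma is a standard consequence of the ellipsoid method. We record it because we need exact feasibility.

**Lemma 4.2 (Solving the compressed program).** *Let $P\subseteq P_0$ be a nonempty polytope. Suppose that the decomposition and the inequalities defining $P$ are rational, with total bit length $L'$. Then a rational point of $P$ with $\Phi\le\min_P\Phi+\varepsilon$ can be found in time $\mathrm{poly}(L',\log(1/\varepsilon))$.*

These lemmas are proved in Sections 6.1 and 6.2.

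### 4.2 Computability of fair maximum entropy distributions

**Theorem 4.3 (Efficient algorithm with exact fairness).** *There is a deterministic algorithm with the following guarantee. Its input is $\mathcal S$, $w$, $C\in(0,1]$, $\theta\in[0,1]^d$, $\tau\in[0,1]^2$, $r\in\{1,k\}$ and $\varepsilon\in(0,1/2)$. It estimates $\mathrm{OPT}_r$ to within $\varepsilon$ and returns a mixture $\hat p$ of product distributions, with rational parameters, such that*
$$\mathbb E_{\hat p}[\alpha]=\theta,\qquad\hat p\text{ is }(r,\tau)\text{-fair},\qquad D(\hat p\|q)\le\mathrm{OPT}_r+\varepsilon.$$

1. *For $r=1$, the mixture has at most $N+2$ components, and the running time is $\mathrm{poly}(L,\log(1/\varepsilon))$.*
2. *For $r=k$, the mixture has at most $N(k+1)+1$ components, and the running time is $\mathrm{poly}(L,1/\varepsilon)$. If $\tau=(1,1)$, the running time is $\mathrm{poly}(L,\log(1/\varepsilon))$.*

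The proof is in Section 6.3. Since the mean is exact, so is the representation rate of every protected attribute.

For $r=1$, and for parity, the feasible set is convex. The Pythagorean inequality [Csi75] then gives $D(\hat p\|p^{\mathrm{opt}})\le\varepsilon$ for the unique optimizer $p^{\mathrm{opt}}$. In particular, taking $r=1$ and $\tau=(0,0)$ computes the distribution of [CKV20].

**Remark 4.4.** If $\theta\in(0,1)^d$, the output can be given full support by mixing in a small amount of the product distribution with mean $\theta$. All group rates of that distribution equal $\theta_Y$. Mixing therefore preserves both the linear constraints for $r=1$ and the window for $r=k$. Lemma 6.1 bounds the cost.

### 4.3 A fair prior is not enough

**Proposition 4.5.** *For every $n>54$ there is a dataset with $d=n+2$, one protected attribute and $2n+2$ records that has the following property. Run the method of [CKV20] with their reweighting for $\tau=1$, with $C=1/2$, and with their balanced marginal vector $\theta^b$. The resulting distribution has statistical rate at most $27/(n-27)$.*

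Here $\theta^b$ is the empirical mean with its protected coordinate set to $1/2$. The proof, in Section 6.4, shows that the marginals of the unprotected attributes can restore the bias that reweighting removed.

### 4.4 Intersections of intermediate order

**Theorem 4.6 (Threshold at $\sqrt k$).** *Let $\tau=(1,1)$.*

1. *There is an absolute constant $c_0$ such that, if $c_0\sqrt{k\log(L/\varepsilon)}\le r\le k$, then*
$$\mathrm{OPT}_r\le\mathrm{OPT}_k\le\mathrm{OPT}_r+\varepsilon/2.$$
*For these $r$, the output specified in Theorem 4.3 can be computed in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*
2. *Fix $\delta>0$ and an integer function $r(k)$, computable in time $\mathrm{poly}(k)$, with $2\le r(k)\le k^{1/2-\delta}$ for all large $k$. It is NP-hard to approximate $\mathrm{OPT}_{r(k)}$ to additive error $k$, even when $C=1/2$ and $L=\mathrm{poly}(k)$. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm constructs an efficient sampler for a feasible distribution of divergence at most $\mathrm{OPT}_{r(k)}+k$.*

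The two parts are proved in Sections 6.5 and 6.6. Both depend on the fact that a bounded polynomial needs degree about $\sqrt k$ to separate a point of the cube from its neighbors. Above this degree, the constraints nearly force parity on each observed group. Below it, observed groups can be unfair as long as unobserved groups compensate, and finding the best compensation is hard.

## 5 Conclusion, limitations, and future work

For the priors of [CKV20], fairness can be imposed exactly and near-optimally in polynomial time, on separate attributes or on all their intersections.

Two complexity questions remain. We do not know whether order $k$ admits time $\mathrm{poly}(L,\log(1/\varepsilon))$ for every $\tau$. We also establish the threshold for intermediate orders only under parity, and the hard instances use weights of very different magnitudes.

Our guarantees concern the learned distribution and a binary label. They do not by themselves bound the unfairness of a classifier trained on its samples. Representation is controlled for each attribute rather than for each intersection. We have not optimized the polynomial running times or evaluated the method empirically.

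## 6 Proofs

### 6.1 Proof of Lemma 4.1

For any distribution $\nu$ supported on $F_j$,
$$D(\pi_j\nu\,\|\,\beta_ju_j)=\pi_j\log\frac{\pi_j|F_j|}{\beta_j}-\pi_jH(\nu).\tag{4}$$

(a) The distribution $\nu_j$ is supported on $F_j$, which gives the matching property. Its entropy is $\sum_ih(\mu_{ji}/\pi_j)$. The log-sum inequality and (4) give
$$D(p_{\pi,\mu}\|q)\le\sum_jD(\pi_j\nu_j\|\beta_ju_j)=\Phi(\pi,\mu).$$

(b) Split $p$ into the measures $p_j(\alpha)=p(\alpha)\beta_ju_j(\alpha)/q(\alpha)$. Let $\pi_j$ and $\mu_j$ be the mass and first moment of $p_j$. The $p_j$ sum to $p$, and $p_j$ is supported on $F_j$. Hence $(\pi,\mu)$ lies in $P_0$ and matches $p$.

On $F_j$ we have $p_j/(\beta_ju_j)=p/q$, so
$$D(p\|q)=\sum_jD(p_j\|\beta_ju_j).$$
When $\pi_j>0$, subadditivity of entropy gives $H(p_j/\pi_j)\le\sum_ih(\mu_{ji}/\pi_j)$. By (4), the sum is at least $\Phi(\pi,\mu)$. ∎

### 6.2 Proof of Lemma 4.2

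We use the following result [GLS88, Section 4.3]. Suppose that a convex body $K$ is given by a weak membership oracle, a center $o$, and the radii of an inner and an outer ball about $o$. Given a linear objective and $\delta>0$, one can find in oracle-polynomial time a rational point within distance $\delta$ of $K$. Its objective value exceeds by at most $\delta$ that of any point whose $\delta$-ball lies in $K$.

By linear programming, compute the affine hull of $P$ and choose rational coordinates on it. If $P$ is a point, return that point. Otherwise, linear programming also gives a rational $v_0$ and a radius $\rho\in[2^{-\mathrm{poly}(L')},1]$ such that $P$ contains the $\rho$-ball about $v_0$.

The function $\Phi$ is a linear function with coefficients $\log(|F_j|/\beta_j)$, plus polynomially many terms $\pm t\log t$ with $t\in[0,1]$. It can therefore be evaluated to any precision in time polynomial in the number of digits. Also $|\Phi|\le U$ for a known integer $U=\mathrm{poly}(L')$. Thus
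$$K=\{(v,t):v\in P,\ \Phi(v)\le t\le U+2\}$$
has a polynomial-time weak membership oracle. It contains the $\rho$-ball about $o=(v_0,U+1)$ and has diameter at most $R=2^{\mathrm{poly}(L')}$.

Apply the cited result to the objective $t$, with $\delta<\rho$. Moving a minimizer a fraction $\delta/\rho$ of the way to $o$ gives a point whose $\delta$-ball lies in $K$. So the returned point $s$ has last coordinate at most $\min_P\Phi+\delta R/\rho+\delta$.

Write $s=s'+e$ with $s'\in K$ and $\|e\|\le\delta$. Then
$$\frac{\rho s+\delta o}{\rho+\delta}=\frac{\rho s'+\delta(o+\rho e/\delta)}{\rho+\delta}\in K.$$
This point is rational and lies within $(R+1)\delta/\rho$ of $s$. For $\delta=\varepsilon2^{-\mathrm{poly}(L')}$, its first component is the required point of $P$. ∎

### 6.3 Proof of Theorem 4.3

We need two elementary facts.

**Lemma 6.1 (Continuity).** *For distributions $p,p'$ on $\Omega$,*
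$$|D(p\|q)-D(p'\|q)|\le3\Lambda\sqrt{\mathrm{TV}(p,p')}.$$

*Proof.* Let $t=\mathrm{TV}(p,p')$ and write $D(p\|q)=\mathbb E_p\log(1/q)-H(p)$. The first term changes by at most $\Lambda t$. By Fano's inequality for an optimal coupling, the second changes by at most $dt+h(t)$. Now use $t\le\sqrt t$, $h(t)\le2\sqrt t$ and $2\le d\le\Lambda$. ∎

**Lemma 6.2 (Relabeling).** *Partition $\{0,1\}^k$ into sets $A$. For each set of positive probability, let $\rho_A$ be its rate under $p$, and let $\rho'_A\in[0,1]$. There is a distribution $p'$ with the same law of $(X,Z)$, with rates $\rho'_A$, and with*
$$\mathrm{TV}(p,p')\le\sum_Ap(Z\in A)\,|\rho_A-\rho'_A|.$$

*Proof.* Draw a sample from $p$, and suppose it lies in $A$. If $\rho'_A<\rho_A$, change a label $1$ to $0$ with probability $(\rho_A-\rho'_A)/\rho_A$. If $\rho'_A>\rho_A$, change a label $0$ to $1$ with probability $(\rho'_A-\rho_A)/(1-\rho_A)$. The displayed sum is the probability of a change. ∎

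**Order 1.** Decompose $q$ into the two subcubes $\{Y=y\}$, each of weight $C/2$, and the data points. The events $\{Y=y\}$ are compatible. If $(\pi,\mu)$ matches $p$, then for every protected coordinate $i$,
$$p(Y=y,\alpha_i=1)=\mu_i(Y=y),\qquad p(Y=y,\alpha_i=0)=\pi(Y=y)-\mu_i(Y=y).$$
The remaining factors in (1) are the constants $\theta_i$ and $1-\theta_i$. So (1) becomes $O(k)$ linear inequalities in $(\pi,\mu)$. Let $P$ be the polytope they cut out of $P_0$.

By Lemma 4.1(b), $P$ is nonempty and $\min_P\Phi\le\mathrm{OPT}_1$. By Lemma 4.1(a), each point of $P$ gives a feasible mixture of divergence at most $\Phi$. Hence $\min_P\Phi=\mathrm{OPT}_1$. Lemma 4.2 with accuracy $\varepsilon/2$ gives the mixture, and evaluating $\Phi$ gives the estimate.

**Order $k$: feasibility.** Each $P_{a,b}$ is nonempty, by Lemma 4.1(b) applied to the product distribution with mean $\theta$.

Let $(\pi,\mu)\in P_{a,b}$. We claim that under $p_{\pi,\mu}$, every group $\{Z=z\}$ of positive probability has rate in $[a,b]$. Let $A$ be the cell containing $z$. By (3), the rate of $A$ lies in $[a,b]$, which settles the case $A=\{z\}$.

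Otherwise, no data point has its protected attributes in $A$. The restriction of $p_{\pi,\mu}$ to $\{Z\in A\}$ is then a multiple of a single product distribution. Under it, $Y$ is independent of $Z$, so $z$ has the same rate as $A$. This proves the claim.

It follows that $p_{\pi,\mu}$ is $(k,\tau)$-fair whenever the window is admissible. Its mean is $\theta$, so for admissible windows
$$\mathrm{OPT}_k\le D(p_{\pi,\mu}\|q)\le\Phi(\pi,\mu)\qquad\text{for all }(\pi,\mu)\in P_{a,b}.\tag{5}$$

**Order $k$: optimality.** Let $p$ attain $\mathrm{OPT}_k$. Let $a^*$ and $b^*$ be the smallest and largest rates of its groups of positive probability. The rates average to $\theta_Y$, so $(a^*,b^*)$ is a window. It is admissible by (1).

If $\tau=(1,1)$, then $a^*=b^*=\theta_Y$. Lemma 4.1(b) gives a point of $P_{\theta_Y,\theta_Y}$ with $\Phi\le\mathrm{OPT}_k$.

Otherwise, round the window inward:
$$a=\theta_Y-\Delta\Big\lfloor\frac{\theta_Y-a^*}{\Delta}\Big\rfloor,\qquad b=\theta_Y+\Delta\Big\lfloor\frac{b^*-\theta_Y}{\Delta}\Big\rfloor.$$
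Shrinking a window preserves admissibility, so Algorithm 1 examines $(a,b)$.

Clip each group rate of $p$ to $[a,b]$. Each rate moves by at most $\Delta$. The clipped rates $\rho_z$ therefore have a $p$-weighted average $\bar\rho$ with $|\bar\rho-\theta_Y|\le\Delta$. If $\bar\rho>\theta_Y$, replace each $\rho_z$ by
$$a+\frac{\theta_Y-a}{\bar\rho-a}\,(\rho_z-a).$$
If $\bar\rho<\theta_Y$, contract toward $b$ in the same way. The new rates lie in $[a,b]$ and average to $\theta_Y$. The contraction moves all rates in one direction, so their average movement in this step is $|\bar\rho-\theta_Y|$.

Lemma 6.2 now gives a distribution $p'$ with mean $\theta$, all group rates in $[a,b]$, and $\mathrm{TV}(p,p')\le2\Delta$. By Lemma 6.1,
$$D(p'\|q)\le\mathrm{OPT}_k+3\Lambda\sqrt{2\Delta}\le\mathrm{OPT}_k+\varepsilon/4.$$
The point matching $p'$ in Lemma 4.1(b) satisfies (3). Hence $\min_{P_{a,b}}\Phi\le\mathrm{OPT}_k+\varepsilon/4$.

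In both cases, approximate minimization loses at most $\varepsilon/4$, and comparing estimates loses at most another $\varepsilon/4$. The selected point thus has $\Phi\le\mathrm{OPT}_k+3\varepsilon/4$. Together with (5), this proves the guarantees for the mixture and for the estimate.

There are $O(\Delta^{-2})$ windows, or just one for parity. Each program has at most $N(k+1)+1$ components and polynomial bit length. Lemma 4.2 gives the running times. ∎

### 6.4 Proof of Proposition 4.5

For each $(y,z)\in\{0,1\}^2$, take the point whose $n$ unprotected attributes all equal $y\oplus z$. Give it frequency $n$ if $y=z$, and frequency $1$ otherwise.

For $\tau=1$, the reweighting of [CKV20] gives each pair $(y,z)$ a total weight proportional to the number of records with label $y$. So $w$ is uniform on the four points, and $q\ge1/8$ on each of them.

The vector $\theta^b$ equals the empirical mean. Its label and protected coordinates are $1/2$, and its other coordinates are $1/(n+1)$. The empirical distribution is therefore feasible, and the optimizer satisfies $D(p^\star\|q)\le\log8$.

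Write $|X|$ for the Hamming weight of $X$, and let $E=\{Y\ne Z,\ |X|\le n/4\}$. This event contains no data point, so Hoeffding's inequality gives $q(E)\le e^{-n/8}$. By data processing,
$$\log8\ge D(p^\star\|q)\ge p^\star(E)\log\frac1{q(E)}-\log2.$$
Hence $p^\star(E)\le8\log(16)/n\le23/n$. Also $\mathbb E_{p^\star}|X|\le1$, so $p^\star(|X|>n/4)\le4/n$. Thus $s:=p^\star(Y\ne Z)\le27/n$.

Both $Y$ and $Z$ are balanced, so $p^\star(Y=1\mid Z=0)=s$ and $p^\star(Y=1\mid Z=1)=1-s$. Their ratio is at most $27/(n-27)$. The other label is symmetric. ∎

### 6.5 Proof of Theorem 4.6, part 1

We use the following result [BCWZ99]. For $0<\delta\le1/3$, the AND of at most $k$ bits is approximated to within $\delta$, at every Boolean input, by a real polynomial of degree $O(\sqrt{k\log(1/\delta)})$. For $\delta<2^{-k}$, the exact representation already satisfies this bound.

Take $\delta=\varepsilon^2/(36\Lambda^2(Nk+1))$, so that $\log(1/\delta)=O(\log(L/\varepsilon))$. The indicator of a cell $A$ is an AND of literals. If $c_0$ is large enough, it therefore has a $\delta$-approximation $g_A$ of degree at most $r$.

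Let $p$ attain $\mathrm{OPT}_r$, and let $\rho_A$ be the rate of a cell of positive probability. By (2),
$$p(Z\in A)\,|\rho_A-\theta_Y|=\big|\mathbb E_p[(Y-\theta_Y)(\mathbf 1_A(Z)-g_A(Z))]\big|\le\delta.$$
Lemma 6.2 gives a distribution $p'$ in which every such cell has rate $\theta_Y$. It has mean $\theta$ and satisfies $\mathrm{TV}(p,p')\le(Nk+1)\delta$.

The distribution $p'$ need not be fair within cells. However, the point that matches it in Lemma 4.1(b) lies in $P_{\theta_Y,\theta_Y}$. By (5) and Lemma 6.1,
$$\mathrm{OPT}_k\le D(p'\|q)\le\mathrm{OPT}_r+3\Lambda\sqrt{(Nk+1)\delta}=\mathrm{OPT}_r+\varepsilon/2.$$
Fairness of order $k$ implies fairness of order $r$. So $\mathrm{OPT}_r\le\mathrm{OPT}_k$, and Algorithm 1 with accuracy $\varepsilon/2$ solves the problem of order $r$. ∎

### 6.6 Proof of Theorem 4.6, part 2

We reduce from Independent Set. The input is a graph $G$ on $[n]$ and an integer $\kappa$ with $2\le\kappa<n$. The question is whether $G$ has an independent set of size $\kappa+1$. We first construct a linear cost whose minimum over fair distributions answers this question, and then encode the cost in the prior.

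**A polynomial for the graph.** Put $B=n^3$ and
$$Q(v)=\kappa\Big(\sum_iv_i^2+2\sum_{\{i,j\}\in E(G)}v_iv_j\Big)-\Big(\sum_iv_i\Big)^2.$$
The Motzkin–Straus theorem [MS65] says that the minimum of the first parenthesis over the probability simplex is the reciprocal of the independence number. So if $G$ has no independent set of size $\kappa+1$, then $Q\ge0$ on $[0,1]^n$.

For every $G$, we have $|Q|\le B$ on $[0,1]^n$. Since $\kappa\ge2$, we also have $Q(v)\ge0$ whenever $v\ge0$ has at most two nonzero coordinates.

Choose a sufficiently large multiple $k=nm$ of $n$, polynomially bounded in $n$, with $k^{2\delta}\ge1250n^7$. With $r=r(k)$, this gives
$$m\ge1250\,n^6r^2.\tag{6}$$
Let $\ell=\lfloor r/2\rfloor\ge r/3$. Using the Chebyshev polynomial $T_\ell$, define
$$\varphi(s)=\tfrac12\big(1-T_\ell(1-2s/m)\big).$$
Then $\varphi(m\sin^2\omega)=\sin^2(\ell\omega)$. In particular, $\varphi(0)=0$ and $\varphi$ maps $[0,m]$ into $[0,1]$. We also have
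$$\varphi(1)\ge\frac{r^2}{25m},\qquad\varphi(2)\le2\varphi(1).\tag{7}$$

To verify (7), let $\omega_s=\arcsin\sqrt{s/m}$. By (6), $\ell\omega_2\le\pi/2$. Hence $\varphi(1)\ge(2\ell\omega_1/\pi)^2\ge4r^2/(9\pi^2m)$, which gives the first bound. The second holds because
$$\frac{\sin(\ell\omega)}{\sin\omega}=\sum_{j=0}^{\ell-1}\cos((\ell-1-2j)\omega)$$
is positive and nonincreasing on $(0,\pi/(2\ell)]$.

Split $z\in\{0,1\}^k$ into $n$ blocks $z^1,\dots,z^n$ of $m$ bits each, and set
$$f(z)=Q\big(\varphi(|z^1|),\dots,\varphi(|z^n|)\big).$$
This polynomial has degree at most $r$, and $|f|\le B$ on the cube. Let $V$ be the set of strings of weight at most two. Then $|V|\le k^2$, and $0\le f\le B$ on $V$.

**The cost.** For now the domain consists of the pairs $(y,z)$. Define
$$c(y,z)=\begin{cases}(2y-1)(B-f(z))&\text{if }z\in V,\\ B&\text{if }z\notin V.\end{cases}$$
Thus $|c|\le B$. Let $p_0$ be uniform on $\{0,1\}\times V$, and let $\theta$ be its mean.

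For a signed measure $\xi$, write $\xi(g)=\sum_z\xi(z)g(z)$. Since $\theta_Y=1/2$, equation (2) says that a distribution $p$ with mean $\theta$ is feasible exactly when $p(1,\cdot)-p(0,\cdot)$ vanishes on all polynomials of degree at most $r$.

**Claim 6.3.** *If $G$ has no independent set of size $\kappa+1$, then every feasible $p$ has $\mathbb E_pc\ge0$.*

*Proof.* In this case $0\le f\le B$ on the whole cube. Hence $c(y,z)\ge(2y-1)(B-f(z))$ everywhere. The right side has expectation zero by (2). ∎

**Claim 6.4.** *If $G$ has an independent set $I$ of size $\kappa+1$, then some feasible $p$ has $\mathbb E_pc\le-k^{-7}$.*

*Proof.* Let $J$ be the set of coordinates in the blocks indexed by $I$. Let $\nu_s$ be the product distribution with bias $s$ on $J$ and bias $0$ elsewhere. Put $t=n/m$.

*Step 1: approximate $\nu_t$ by a signed measure on $V$.* Let $g$ have degree at most $r$, with multilinear coefficients
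$$\hat g(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}g(\mathbf 1_{U'}).$$
Then $\nu_s(g)=\sum_{U\subseteq J}\hat g(U)s^{|U|}$ is a polynomial in $s$ of degree at most $r$. On $[0,1]$ it is bounded by $\|g\|_\infty$, the maximum of $|g|$ on the cube. Its Taylor polynomial of degree two at zero, evaluated at $t$, is
$$\zeta(g)=\sum_{U\subseteq J,\ |U|\le2}\hat g(U)\,t^{|U|}.$$
The formula for $\hat g$ exhibits $\zeta$ as a signed measure on $V$ of total mass one. Since $|J|t\le n^2$,
$$\|\zeta\|_1\le1+2n^2+2n^4\le k.$$

Markov's polynomial inequality says that differentiating a polynomial of degree at most $r$ increases its maximum modulus on $[0,1]$ by a factor of at most $2r^2$. Apply it three times and use Taylor's theorem:
$$|\nu_t(g)-\zeta(g)|\le\frac{(2r^2t)^3}{6}\|g\|_\infty\le\sigma\|g\|_\infty,\qquad\sigma:=2n^3(r^2/m)^3.$$
By the Hahn–Banach theorem, this functional extends to all functions on the cube without increasing its norm. So there is a signed measure $\xi$ with $\|\xi\|_1\le\sigma$ and
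$$(\nu_t-\zeta-\xi)(g)=0\quad\text{whenever }\deg g\le r.\tag{8}$$
By (6) and (7),
$$B\sigma=2n^6(r^2/m)^3\le\frac{(r^2/m)^2}{625}\le\varphi(1)^2.\tag{9}$$
In particular, $\sigma\le1$.

*Step 2: evaluate $\zeta(f)$.* The coefficients $\hat f(U)$ for $U\subseteq J$ with $|U|\le2$ are as follows.

- For the empty set, the coefficient is $0$.
- For one coordinate, it is $(\kappa-1)\varphi(1)^2$.
- For two coordinates in one block, it is $(\kappa-1)(\varphi(2)^2-2\varphi(1)^2)$. By (7), this is at most $2(\kappa-1)\varphi(1)^2$.
- For two coordinates in different blocks, it is $-2\varphi(1)^2$, because $I$ is independent.

There are $(\kappa+1)m$ single coordinates, at most $(\kappa+1)m^2/2$ pairs within blocks, and $(\kappa+1)\kappa m^2/2$ pairs across blocks. Using $mt=n$ and $\kappa<n$,
$$\zeta(f)\le(\kappa+1)\varphi(1)^2\big[(\kappa-1)n+(\kappa-1)n^2-\kappa n^2\big]\le-2\varphi(1)^2.\tag{10}$$

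*Step 3: perturb $p_0$.* Write $\xi=\xi^+-\xi^-$ for its positive and negative parts. Let $\chi$ be the signed measure on strings of weight at most one that has the same total mass and first moments as $\xi^+$. Explicitly, it gives the $i$th unit vector the mass $\xi^+(z_i=1)$, and gives the remaining signed mass to the zero string. Thus $\|\chi\|_1\le(2k+1)\sigma\le3k$.

With $\gamma=k^{-4}$, define
$$\begin{aligned}p(1,\cdot)&=p_0(1,\cdot)+\gamma(\nu_t-\zeta+\xi^--\chi),\\ p(0,\cdot)&=p_0(0,\cdot)+\gamma(\xi^+-\chi).\end{aligned}$$
Only $\zeta$ and $\chi$ can contribute negatively. They are supported on $V$ and remove at most $4k\gamma$ from any point, while $p_0\ge1/(2k^2)$ there. Hence $p\ge0$.

We have $p(1,\cdot)-p(0,\cdot)=\gamma(\nu_t-\zeta-\xi)$, which vanishes on polynomials of degree at most $r$ by (8). The perturbation of $p_0(0,\cdot)$ vanishes on affine functions by the choice of $\chi$. Hence so does the perturbation of $p_0(1,\cdot)$. Therefore $p$ has total mass one and mean $\theta$, and it is feasible.

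*Step 4: bound the cost.* On $V$ we have $c(0,z)+c(1,z)=0$, so $p_0$ and $\chi$ contribute nothing. The nonnegative measures $\nu_t,\xi^+,\xi^-$ contribute at most $\gamma B(1+\sigma)$. The term $-\gamma\zeta$ contributes $-\gamma(B-\zeta(f))$. By (9) and (10),
$$\mathbb E_pc\le\gamma(\zeta(f)+B\sigma)\le-\gamma\varphi(1)^2\le-k^{-7}.$$
The last step uses $\varphi(1)\ge4/(25k)$ and $k\ge1250$. ∎

**Encoding the cost in the prior.** Put $M=k^9$ and $e(y,z)=\lceil M(B-c(y,z))\rceil$. This is a nonnegative integer, and it is zero when $z\notin V$. Let
$$W=\sum_{y\in\{0,1\},\,z\in V}2^{e(y,z)},\qquad d=\lfloor\log_2W\rfloor.$$
Since $e(0,\mathbf 0)=2MB$, we have $d\ge k+1$.

Add $d-k-1$ unprotected attributes and prescribe mean zero for each, so that feasible distributions are supported on $x=\mathbf 0$. Take
$$\mathcal S=\{\mathbf 0\}\times\{0,1\}\times V,\qquad w(\mathbf 0,y,z)=2^{e(y,z)}/W,\qquad C=1/2.$$
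This instance has length $\mathrm{poly}(k)$ and can be constructed in polynomial time.

Since $1\le W2^{-d}<2$, every pair $(y,z)$ satisfies
$$2^{e(y,z)}\le2W\,q(\mathbf 0,y,z)\le3\cdot2^{e(y,z)}.$$
A feasible distribution has at most $k+1$ bits of entropy. With $K=\log_2(2W)-MB$, every feasible $p$ therefore satisfies
$$K+M\,\mathbb E_pc-(k+4)\ \le\ \frac{D(p\|q)}{\log2}\ \le\ K+M\,\mathbb E_pc.\tag{11}$$

If the independent set does not exist, Claim 6.3 gives $\mathrm{OPT}_r/\log2\ge K-k-4$. If it exists, Claim 6.4 gives $\mathrm{OPT}_r/\log2\le K-k^2$. The gap in $\mathrm{OPT}_r$ is at least $(k^2-k-4)\log2>2k$. This proves that approximation to additive error $k$ is NP-hard.

Finally, let $\hat p$ be feasible with divergence at most $\mathrm{OPT}_r+k$. If the independent set does not exist, then $\mathbb E_{\hat p}c\ge0$. If it exists, (11) gives $\mathbb E_{\hat p}c\le-k^{-7}/2$. Since $c$ is efficiently computable and $|c|\le B$, polynomially many samples from $\hat p$ distinguish the two cases with high probability. An efficient sampler would therefore place Independent Set in BPP. ∎
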